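# Near-Optimal Conversion of Unknown Mixed Qubit States via Constant-Depth Circuits and a Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazi and Marvian determined the optimal rate for converting qubits of unknown direction between two known purity levels with vanishing trace distance. Their protocols act jointly on all $N$ inputs and use of order $N^2\log N$ SWAP tests for dilution. We show that every smaller rate is achievable with $O(N)$ SWAP tests in a constant number of rounds, followed by a random permutation, and we determine the price of this locality. If at most $K$ inputs are processed together, in groups of bounded total size, the best rate falls short of the optimum by $\Theta(K^{-2})$. For probabilistic mixtures of circuits with arbitrary two-qubit gates and connectivity, depth $\Theta(\log(1/\gamma))$ is necessary and sufficient to come within $\gamma$ of the optimum, independently of $N$. Without shared randomness, the geometry matters: constant-depth dilution cannot increase the number of qubits on a lattice, but it can on graphs of large girth.

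---

How collective must an optimal quantum protocol be? Consider $N$ copies of the qubit state $\rho_\lambda=(\mathbb I+\lambda\,\hat n\cdot\vec\sigma)/2$, where $\lambda$ is known and the unit vector $\hat n$ is not. Cirac et al. [1] showed how to distill one qubit from them by measuring their total spin. Kazi and Marvian [2] asked for $M=\lfloor RN\rfloor$ copies of $\rho_\mu$, with an error in the joint state that vanishes as $N\to\infty$. They proved that the optimal rate is

$$R^{\rm opt}=\frac{\lambda}{\mu}\,g_*,\qquad g_*=\frac{\lambda(1-s\mu)}{\mu(1-s\lambda)},\tag{1}$$

where $s=+1$ for concentration ($\mu>\lambda$) and $s=-1$ for dilution ($\mu<\lambda$).

Their protocol Schur samples all $N$ inputs and then rescales the number of remaining qubits by $g_*$, through discarding or optimal cloning [3]. Schur sampling takes about $N\log N$ SWAP tests [4], and their cloner repeats it for each added qubit. This raises two questions.

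*Question 1:* How close to $R^{\rm opt}$ can one come if only a bounded number of inputs ever interact?

*Question 2:* What circuit depth is needed to approach $R^{\rm opt}$?

One might expect bounded interactions to fail outright. Exact dilution cannot increase the number of qubits [5], and the errors of independent blocks accumulate. In this Letter, we answer both questions. A random permutation of the outputs, which we call a *shuffle*, erases every feature of the blocks except the first two moments of their spin. The remaining cost of locality is a small excess noise, which we bound from both sides.

*Local protocols.* Fix $0<\lambda\le1$ and $0<\mu<1$ with $\mu\ne\lambda$. A rate is achievable if the trace distance from $\rho_\mu^{\otimes M}$ vanishes uniformly in $\hat n$. We consider three classes of protocols, each of which allows a final shuffle.

- A *$K$-block protocol* is a probabilistic mixture of tensor products of arbitrary channels. Each factor has at most $K$ inputs, and its number of outputs is bounded independently of $N$.
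- A *$K$-SWAP protocol* performs SWAP tests on the inputs and on maximally mixed ancillas. A randomized controller sees all outcomes, chooses the tests adaptively, and finally selects and orders the outputs. In every run, each connected component of the graph of tested pairs has at most $K$ inputs and a size bounded independently of $N$.
- A *depth-$d$ protocol* is a probabilistic mixture of depth-$d$ circuits of arbitrary two-qubit gates. Any connectivity, any number of ancillas in $|0\rangle$, and any choice of output wires are allowed.

Let $R^{\rm block}(K)$, $R^{\rm SWAP}(K)$ and $R^{\rm depth}(d)$ be the suprema of the achievable rates. Constants below may depend on $\lambda$ and $\mu$.

**Theorem 1** (inverse-square law). *Both $R^{\rm opt}-R^{\rm block}(K)$ and $R^{\rm opt}-R^{\rm SWAP}(K)$ are $\Theta(K^{-2})$. Every fixed $R<R^{\rm opt}$ is achievable with $O(N)$ SWAP tests in $O(1)$ parallel rounds, followed by a shuffle.*

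**Theorem 2** (optimal depth). *There are constants $c,C>0$ such that, for all $d\ge1$,*

$$c\,2^{-5d}\le R^{\rm opt}-R^{\rm depth}(d)\le C\,2^{-cd}.$$

The linear test count is optimal. Since $T$ tests touch at most $2T$ qubits, comparing polarizations gives $\mu M\le\lambda\min\{M,N\}+2T+o(N)$. Hence $T=\Omega(N)$ at all rates near $R^{\rm opt}$.

*Upper bound on the rate.* Let $\vec S$ and $\vec J$ be the total input and output spins. Conversion at rate $R$ multiplies the mean spin by the gain $g=\mu R/\lambda$, so $\vec J-g\vec S$ plays the role of the added noise of an amplifier [6]. It has two circular components about $\hat n$. Near $R^{\rm opt}$, one of them must almost vanish, while the commutation relations keep the other large. A protocol that sees only $K$ inputs at a time cannot separate them so sharply: we show that their variances, averaged over $\hat n$, differ by a factor of at most $O(K^2)$.

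*Optimal protocols.* The matching protocols have three steps.

**(i) Rescaling in blocks.** Schur sample each block of $K$ inputs, and rescale its spin by a factor slightly below $g_*$.

**(ii) Matching the variances.** Add maximally mixed qubits to correct the transverse variance. Randomize the number of blocks to correct the longitudinal variance.

**(iii) Shuffling.** Fill the remaining positions with singlets and permute all qubits at random.

*The role of the shuffle.* We also consider single circuits, with no shared randomness and hence no shuffle.

**Theorem 3** (dilution by a fixed circuit). *Let $\mu<\lambda$, so that $g_*>1$.*

*(a) Nearest-neighbor circuits on $\mathbb Z^D$, with one qubit per site, need depth $\Omega((\log N)^{1/D})$ to achieve any fixed rate $R>1$.*

*(b) With unrestricted connectivity, every fixed $R<g_*$ is achievable by circuits of constant depth.*

| Protocol class | Maximum rate |
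|---|---|
| Unrestricted [2] | $R^{\rm opt}$ |
| $K$-block or $K$-SWAP | $R^{\rm opt}-\Theta(K^{-2})$ |
| Depth $d$, with shared randomness | $R^{\rm opt}-2^{-\Theta(d)}$ |
| Fixed constant-depth dilution on a lattice | at most $1$ |
| Fixed constant-depth dilution, any connectivity | at least $g_*>1$ |

*Conclusion.* The optimal rates of Ref. [2] can be approached at constant depth with shared randomness, but no constant depth attains them. Earlier work on these rates places no limit on interactions. Bowles, Guţă and Adesso [7] used local asymptotic normality [8] to reduce a closely related problem to bosonic attenuation and amplification. Yamaguchi and Tajima [9] found the rates for general compact Lie groups. We borrow the amplifier picture and the preliminary direction estimate from Ref. [7], and our blocks use the channels of Ref. [2].

Shuffling has been used classically to imitate independence [10, 11], and our analysis of it starts from the algebraic central limit theorem [12]. Theorem 3(a) localizes the obstruction of Ref. [5]. Theorem 3(b) adapts the Ornstein–Weiss example [13], in which independent variables on the vertices of a tree generate independent variables on its more numerous edges.

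We have not matched the constants in the exponents of Theorem 2, and that theorem does not cover circuits with free classical feed-forward. We also leave open whether fixed constant-depth circuits can exceed $g_*$.

### References

[1] J. I. Cirac, A. K. Ekert, and C. Macchiavello, Phys. Rev. Lett. **82**, 4344 (1999).

[2] S. Kazi and I. Marvian, arXiv:2609.17311.

[3] R. F. Werner, Phys. Rev. A **58**, 1827 (1998).

[4] S. Brahmachari, A. Hulse, H. D. Pfister, and I. Marvian, arXiv:2508.05046.

[5] G. M. D'Ariano, R. Demkowicz-Dobrzański, P. Perinotti, and M. F. Sacchi, arXiv:0712.0896.

[6] C. M. Caves, Phys. Rev. D **26**, 1817 (1982).

[7] P. Bowles, M. Guţă, and G. Adesso, arXiv:1102.2341.

[8] M. Guţă and J. Kahn, arXiv:quant-ph/0512075.

[9] K. Yamaguchi and H. Tajima, arXiv:2609.11926.

[10] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, *Sample amplification*, ICML (2020).

[11] Y. Han and J. Niles-Weed, arXiv:2408.09341.

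[12] N. Giri and W. von Waldenfels, Z. Wahrsch. Verw. Gebiete **42**, 129 (1978).

[13] D. S. Ornstein and B. Weiss, J. Analyse Math. **48**, 1 (1987).

[14] M. Ajtai, J. Komlós, and E. Szemerédi, Combinatorica **3**, 1 (1983).

[15] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).

[16] P. Erdős and H. Sachs, Wiss. Z. Univ. Halle, Math.-Nat. **12**, 251 (1963).

---

# Supplementary Material

The proofs are arranged as follows:

- In Appendix A, we reduce conversion to conditions on three moments of one block.
- In Appendix B, we meet these conditions with SWAP tests.
- In Appendix C, we meet them in logarithmic depth.
- In Appendix D, we prove the converse bounds of Theorems 1 and 2.
- In Appendix E, we prove Theorem 3.

In Appendices A–D, the $z$-axis points along $\hat n$. We write $X_\pm=X_x\pm iX_y$ and $q=(1-\lambda)/(1+\lambda)$. For $t=\pm$ and $N$ inputs,

$$J_t^\dagger J_t=J_x^2+J_y^2-tJ_z,\qquad \langle S_t^\dagger S_t\rangle=N(1-t\lambda)/2.\tag{2}$$

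## Appendix A: Shuffling a Product of Blocks

Write $\vec J^{\,2}=j(j+1)$ and $\delta=j-J_z$. A shuffle preserves the joint law of $(\delta,J_z)$. By Schur–Weyl duality, a permutation-invariant state that commutes with $J_z$ is maximally mixed on each joint eigenspace of $\delta$ and $J_z$. The trace distance between two such states therefore equals the total variation distance between their laws.

**Lemma 4** (local limit theorem for the total spin). *Consider $M$-qubit tensor products of states from a fixed finite list, each commuting with its own $J_z$. Suppose that $\Omega(M)$ factors equal one fixed full-rank qubit state, and that*

$$\langle2J_z\rangle=\mu M+(x+o(1))\sqrt M,\qquad \frac{\operatorname{Var}(2J_x)}M\to1,\qquad\frac{\operatorname{Var}(2J_z)}M\to v.$$

*Then the law of $(\delta,2J_z)$ is within $o(1)$ in total variation of a product law. Its first factor is geometric on $\{0,1,\dots\}$ with mean $\nu=(1-\mu)/(2\mu)$. Its second factor is $\mathcal N(\mu M+x\sqrt M,\,vM)$, rounded to $M+2\mathbb Z$.*

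*Proof.* **Weak convergence.** Consider the commuting observables

$$X=J_-J_+/M,\qquad Z=(2J_z-\langle2J_z\rangle)/\sqrt M.$$

Each of $J_\pm/\sqrt M$ and $Z$ is a sum, over the factors, of centered terms of size $O(M^{-1/2})$. Expand a moment $\langle X^kZ^l\rangle$ accordingly. Terms in which some factor occurs exactly once vanish. Of the rest, those in which some factor occurs at least three times sum to $o(1)$. So the limit is given by Wick's formula.

By Eq. (2), the nonzero pairings are $\langle J_-J_+\rangle/M\to\mu\nu$, $\langle J_+J_-\rangle/M\to\mu(\nu+1)$ and $\langle Z^2\rangle\to v$. The limiting moments are thus those of $(\mu\,a^\dagger a,G)$, where $a$ is a thermal mode with mean occupation $\nu$ and $G\sim\mathcal N(0,v)$ is independent. This law has exponential tails, so $(X,Z)$ converges to it weakly.

Now $MX=\delta(2J_z+\delta+1)$, and $2J_z/M\to\mu$ in probability. Hence $\delta$ is tight and $X-\mu\delta\to0$ in probability. So $(\delta,Z)$ converges weakly to $(a^\dagger a,G)$.

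**Smoothing.** Fix a small $\eta>0$ and split off $\lfloor\eta M\rfloor$ of the full-rank qubits. Mark their observables with two primes and those of the rest with one, keeping the normalization by $M$. The argument above applies to the rest, with parameters $\mu'=\mu+O(\eta)$ and $\nu'=\nu+O(\eta)$.

Measure $(\delta',J_z',J_z'')$ and then $(\delta,J_z)$. The state commutes with $J_z'$ and $J_z''$, and the Casimir operator of $\vec J'$ commutes with all components of $\vec J'$ and $\vec J''$. The first measurement therefore leaves the expectation of every polynomial in these components unchanged. We obtain a coupling of the two laws in which $J_z=J_z'+J_z''$ and

$$\mathbb E(X-X')^2=M^{-2}\big\langle(J_-'J_+''+J_-''J_+'+J_-''J_+'')^2\big\rangle=O(\eta)+o(1),$$

again by Wick's formula. Both $X-\mu\delta$ and $X'-\mu'\delta'$ vanish in probability, and $\delta,\delta'$ are integers. Hence $\Pr[\delta\ne\delta']=O(\eta)+o(1)$.

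Finally, $J_z''$ is a shifted binomial variable independent of $(\delta',J_z')$. By the de Moivre–Laplace theorem, its mass function is $o(1)$-close in $\ell^1$ to a Gaussian of width $\Theta(\sqrt{\eta M})$. Convolution with a Gaussian density, which is bounded and Lipschitz, turns the weak convergence of $(\delta',Z')$ into uniform convergence of the rescaled mass functions of $(\delta',Z)$. By tightness, the convergence holds in total variation. Let $M\to\infty$ and then $\eta\to0$. ∎

A *block* is an $\mathrm{SU}(2)$-covariant channel from $K$ qubits to $m$ qubits. For its output on $\rho_\lambda^{\otimes K}$, which commutes with $J_z$, define

$$p=\langle2J_z\rangle,\qquad v_\perp=\operatorname{Var}(2J_x),\qquad v_\parallel=\operatorname{Var}(2J_z).$$

**Lemma 5** (from one block to a protocol). *Suppose that*

$$\max\{m,\;v_\parallel+\mu p\}<v_\perp<p/\mu.\tag{3}$$

*Then every $R<p/(\mu K)$ is achievable using parallel copies of the block, maximally mixed qubits, singlets and a shuffle.*

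*Proof.* Set $v=1-\mu(v_\perp-v_\parallel)/p$, which lies in $(0,1-\mu^2)$ by Eq. (3). Draw $x\sim\mathcal N(0,1-\mu^2-v)$ and run $\lfloor(\mu M+x\sqrt M)/p\rfloor$ blocks. Add $\lfloor(1-\mu v_\perp/p)M\rfloor$ maximally mixed qubits, and one more if parity requires it. Fill up to $M$ qubits with singlets, and shuffle. If these counts are infeasible, output maximally mixed qubits.

For each fixed $x$, the counts are feasible for large $N$, because $R<p/(\mu K)$ and $m<v_\perp$. Lemma 4 then applies with parameters $(x,v)$. By dominated convergence, averaging over $x$ gives the law with parameters $(0,1-\mu^2)$, up to $o(1)$. Lemma 4 assigns the same law to $\rho_\mu^{\otimes M}$. By covariance, the error does not depend on $\hat n$. ∎

Fix $\beta>0$ small enough that

$$g_*\lambda+\beta<g_*\lambda/\mu,\qquad g_*^2(1-\lambda^2)+\beta<g_*\lambda(1-\mu^2)/\mu.$$

This is possible because, at $\beta=0$, the two inequalities reduce to $\mu<1$ and $s\lambda<s\mu$.

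**Lemma 6** (sufficient moments). *Let $\epsilon_K\to0$. Suppose that for large $K$ there are blocks satisfying, uniformly for $g$ near $g_*$,*

$$p=g\lambda K+O(\epsilon_KK),\qquad v_\perp=gK[g(1-s\lambda)+s\lambda]+O(\epsilon_KK),$$

$$m\le(g\lambda+\beta)K,\qquad v_\parallel\le[g^2(1-\lambda^2)+\beta]K.$$

*Then Lemma 5 achieves the rate $R^{\rm opt}-O(\epsilon_K)$.*

*Proof.* Take $g=g_*(1-C\epsilon_K)$. By Eq. (1),

$$v_\perp=(p/\mu)\,[1-C\epsilon_K(1-s\mu)]+O(\epsilon_KK),$$

which is below $p/\mu$ for a large constant $C$. Since $v_\perp/K\to g_*\lambda/\mu$, the choice of $\beta$ gives the rest of Eq. (3). Finally, $p/(\mu K)=R^{\rm opt}-O(\epsilon_K)$. ∎

## Appendix B: Blocks Built from SWAP Tests

Schur sampling $K$ inputs leaves $k$ qubits in the symmetric subspace and preserves the total spin. Given $k$, their state is a mixture of Dicke states with $\delta$ down spins, with weights proportional to $q^\delta$ [1]. Call $k$ *typical* if $|k-\lambda K|\le K^{3/4}$. Since $k=2S_z+2\delta$, Hoeffding's inequality shows that $k$ is atypical with probability $e^{-\Omega(\sqrt K)}$.

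**Lemma 7** (excess noise of discarding and cloning). *Take a $k$-qubit Dicke state with $\delta$ down spins. Discarding down to $n$ qubits gives, with $g_n=n/k$,*

$$\langle J_-J_+\rangle=g_n^2\langle S_-S_+\rangle+\frac{g_n(1-g_n)}{k-1}\,\delta(\delta-1).$$

*Optimal cloning up to $n$ qubits gives, with $g_n=(n+2)/(k+2)$,*

$$\langle J_+J_-\rangle=g_n^2\langle S_+S_-\rangle+\frac{g_n(g_n-1)}{k+3}\,(\delta+1)(\delta+2).$$

*In both cases, $\langle J_z\rangle=g_n\langle S_z\rangle$.*

*Proof.* Both outputs are mixtures of Dicke states [2, Appendix B]. Let $\tilde\delta$ be the output number of down spins.

For discarding, $\tilde\delta$ is hypergeometric, so

$$\mathbb E\tilde\delta=g_n\delta,\qquad\mathbb E[\tilde\delta(n-\tilde\delta)]=\frac{n(n-1)}{k(k-1)}\,\delta(k-\delta).$$

Substitute these into $J_-J_+=\tilde\delta(n-\tilde\delta+1)$ and $2J_z=n-2\tilde\delta$.

For cloning, $(X,Y)=(\tilde\delta+1,n-\tilde\delta+1)$ is the composition of a Pólya urn started from $(x,y)=(\delta+1,k-\delta+1)$ [2, Appendix L]. Thus $\mathbb E(X,Y)=g_n(x,y)$ and

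$$\frac{\mathbb E[XY]}{xy}=\frac{\mathbb E[X(X+1)]}{x(x+1)}=\frac{(n+2)(n+3)}{(k+2)(k+3)}.\tag{4}$$

Substitute these into $J_+J_-=X(Y-1)$ and $2J_z=Y-X$. ∎

*Proof of achievability in Theorem 1.* Let $m$ be the largest even integer at most $(g\lambda+\beta)K$. The block first Schur samples its inputs. If $k$ is atypical, it outputs singlets. Otherwise, it chooses $n$ randomly from two consecutive even integers so that $\mathbb E[g_n\mid k]=g$. It then discards (for $s=+$) or clones (for $s=-$) to $n$ qubits, and pads with singlets up to $m$ qubits.

We have $\mathbb E[g_n^2\mid k]=g^2+O(K^{-2})$, and $\delta$ has bounded moments. Lemma 7 and Eq. (2) give

$$p=g\lambda K+O(1/K),\qquad\langle J_s^\dagger J_s\rangle=g^2K(1-s\lambda)/2+O(1/K).$$

Hence $v_\perp=2\langle J_s^\dagger J_s\rangle+sp$ has the form required by Lemma 6, with $\epsilon_K=K^{-2}$. Next, the random variable

$$2J_z-2gS_z=(n-gk)-2\tilde\delta+2g\delta$$

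has a bounded second moment, by $\tilde\delta\le\delta$ or by Eq. (4). The atypical outcomes contribute negligibly, so $v_\parallel=g^2(1-\lambda^2)K+O(\sqrt K)$. Lemma 6 now applies.

Schur sampling to error $\varepsilon$ takes $O(K\log(K/\varepsilon))$ SWAP tests [4]. The cloner adds each qubit by repeating such a sampling with half of a singlet, and each attempt succeeds with probability above $1/2$ [2, Appendix K]. So $\mathrm{poly}(K)$ tests and singlets implement the block to error $K^{-3}$. This implementation is exactly covariant and changes the moments by $O(1/K)$, so Lemma 6 applies to it too.

All the singlets can be made beforehand by one round of $O(N)$ tests on maximally mixed pairs, except with exponentially small probability. The blocks then run in parallel. ∎

## Appendix C: Blocks of Logarithmic Depth

We build blocks of depth $O(\log K)$ that satisfy Lemma 6 with $\epsilon_K=K^{-1/4}$. Taking $K=2^{\Theta(d)}$ then proves achievability in Theorem 2.

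Measurements are deferred to ancillas. Random choices are made in advance, independently for each block. With ancillas, depth $O(\log K)$ suffices to count $K$ bits, to copy a bit $K$ times, and to evaluate any function of $O(\log K)$ bits by table lookup.

### 1. Parallel Schur Sampling

We parallelize the procedure of Ref. [4]. Let $K$ be even, and flag all qubits as active. In each round, choose a uniformly random perfect matching and test the pairs in which both qubits are active. Deactivate every singlet found.

The total spin $k/2$ commutes with the input and with all tests, so we may condition on it. If $k+2h$ qubits are active, the sum of the singlet projectors over all active pairs equals

$$\tfrac12\big[(\tfrac k2+h)(\tfrac k2+h+1)-\tfrac k2(\tfrac k2+1)\big]=\tfrac12h(k+h+1).$$

Each pair is tested with probability $1/(K-1)$. For typical $k$, each round therefore multiplies $\mathbb Eh$ by at most $1-\lambda/4$. After $O(\log K)$ rounds, $h=0$ except with probability $O(K^{-3})$.

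The tests act trivially on the spin factor of the Schur–Weyl decomposition. So when $h=0$, the active qubits hold the Schur-sampled state. A sorting network of depth $O(\log K)$ [14], controlled by the flags, moves them to the front.

For concentration, count the flags, look up $n$, and replace all later qubits by singlets. This realizes the block of Appendix B to error $O(K^{-3})$. For dilution, we need a substitute for the cloner.

### 2. A Shallow Amplifier

Let $g>1$, and let $\ell$ be a large constant. There is a state $\kappa$ on $g\ell+O(\sqrt\ell)$ qubits that commutes with $J_z$ and satisfies

$$\langle2J_z\rangle=g\ell,\qquad\langle J_+J_-\rangle=g^2\ell,\qquad\operatorname{Var}(2J_z)\le1.$$

To construct it, take $\lfloor g\ell\rfloor$ up spins and one qubit carrying the remaining polarization. These contribute at most $g\ell+\frac12\le g^2\ell$ to $\langle J_+J_-\rangle$. Add $2j$ qubits, with $j=\lceil g\sqrt\ell\rceil$, in a mixture of a product of singlets and the Dicke state with $J_z=0$. Their contribution can be tuned to any value in $[0,j(j+1)]$. By Eq. (2), $\kappa$ has $\operatorname{Var}(2J_x)=(2g^2-g)\ell$.

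Let $|\kappa\rangle$ be a purification. The assignments

$$V|{\uparrow}\rangle^{\otimes\ell}=|\kappa\rangle,\qquad VS_-|{\uparrow}\rangle^{\otimes\ell}=g^{-1}J_-|\kappa\rangle$$

preserve inner products, so they extend to an isometry $V$ of constant size. Let $\psi_{\hat u}$ be a pure qubit state whose Bloch vector satisfies $|\hat u-\hat z|=\alpha$. Then

$$V|\psi_{\hat u}\rangle^{\otimes\ell}=|\kappa\rangle+\frac{u_x+iu_y}{2g}J_-|\kappa\rangle+O(\alpha^2).$$

In this state, $\langle2\vec J\rangle=g\ell\hat u+O(\alpha^2)$, and the covariance matrix of $2\vec J$ is within $O(\alpha)$ of its value in $\kappa$.

The amplifier acts on the first $k_0=\lfloor\lambda K-K^{3/4}\rfloor$ sorted wires:

1. Measure each Pauli operator on $\lceil K^{3/4}\rceil$ qubits.
2. From the three counts, look up the Euler angles, to $O(\log K)$ bits, of a rotation taking the estimated direction to the axis used to define $V$.
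3. Rotate the unmeasured qubits, apply $V$ to groups of $\ell$, and rotate the outputs back.

Each rotation takes one controlled gate per bit, so the depth is $O(\log K)$. Conjugating the whole amplifier by a Haar-random rotation makes it covariant.

Suppose first that its input is $\psi_{\hat u}^{\otimes k_0}$. The estimation error $\alpha$ satisfies $\mathbb E\alpha^4=O(K^{-3/2})$, and the groups are independent given the estimate. Averaging over the estimate therefore changes the mean spin by $O(K\,\mathbb E\alpha^2)$ and its covariance by $O(K\,\mathbb E\alpha+K^2\,\mathbb E\alpha^4)$. Both are $O(K^{3/4})$. The moments about the axis $\hat u$ are thus

$$p^0=g\lambda K+O(K^{3/4}),\qquad v_\perp^0=(2g^2-g)\lambda K+O(K^{3/4}),\qquad v_\parallel^0\le K/\ell+O(K^{3/4}).$$

The actual input is a mixture of such states. Indeed, the restriction of $\rho_\lambda^{\otimes k}$ to the symmetric subspace equals $\mathbb E\,|\phi\rangle\langle\phi|^{\otimes k}/k!$, where $\phi$ is a complex Gaussian vector with covariance $\rho_\lambda$. Integrating out its length gives $\hat u$ a density proportional to $(1-\lambda u_z)^{-k-2}$. (For $\lambda=1$, simply $\hat u=\hat z$.) Direct integration yields

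$$\mathbb E(1-u_z)=\frac{1-\lambda}{\lambda k}+O(k^{-2}),\qquad\mathbb E(1-u_z)^2=O(k^{-2}).$$

Also, $\mathbb Eu_x^2=\mathbb E(1-u_z^2)/2$. Averaging over $\hat u$ and over typical $k$ gives $p=p^0+O(1)$, $v_\parallel\le v_\parallel^0+O(1)$ and

$$v_\perp=v_\perp^0+(p^0)^2\,\mathbb Eu_x^2+O(1)=gK[g(1+\lambda)-\lambda]+O(K^{3/4}).$$

The failure events change these moments by $O(1/K)$. The number of outputs is at most $[g\lambda+O(\ell^{-1/2})]K$. For large enough $\ell$, all hypotheses of Lemma 6 hold. ∎

## Appendix D: Upper Bounding the Rate of Local Protocols

A bar denotes the Haar average over right-handed orthonormal frames, with $\hat n$ as the $z$-axis. Let $\omega$ be the joint state of inputs and ancillas. For an operator $X$, write

$$\|X\|^2=\operatorname{Tr}[\omega X^\dagger X],\qquad\operatorname{Var}X=\|X-\langle X\rangle\|^2.$$

### 1. Comparing the Two Circular Components

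**Lemma 8** (comparison on $k$ inputs). *Let $\vec X$ be any three operators, independent of the frame, acting on $k$ inputs and on ancillas in a fixed state. Then*

$$\overline{\|X_{-s}\|^2}\le C(k+1)^2\,\overline{\|X_s\|^2}.$$

*Proof.* Regard the vector index as a spin-1 system. Let $G\ge0$ be the operator $\sum_{a,b}X_a^\dagger X_b\otimes|a\rangle\langle b|$, averaged in the ancilla state. Then $\overline{\|X_t\|^2}=2\operatorname{Tr}[G\,\Theta_t]$, where $\Theta_t$ is the $\mathrm{SU}(2)$ twirl of $\rho_\lambda^{\otimes k}\otimes|1,t\rangle\langle1,t|$. It suffices to show that $\Theta_{-s}\le C(k+1)^2\Theta_s$.

On each spin-$j$ copy in the input space, $\rho_\lambda^{\otimes k}$ is proportional to $q^{j-S_z}$. The product $j\otimes1$ is multiplicity-free. On its spin-$j'$ component, $\Theta_t$ is therefore a scalar, equal up to a $t$-independent factor to

$$\theta_t=\sum_\delta q^\delta\,\big|\langle j',j-\delta+t\mid j,j-\delta;1,t\rangle\big|^2\le\frac1{1-q}.$$

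For a lower bound, keep one term of the sum. Whenever $j'$ occurs, the Clebsch–Gordan coefficients give the following values.

| Term kept | $j'=j+1$ | $j'=j$ | $j'=j-1$ |
|---|---|---|---|
| $t=-$, $\delta=0$ | $\frac1{(j+1)(2j+1)}$ | $\frac1{j+1}$ | $\frac{2j-1}{2j+1}$ |
| $t=+$, $\delta=j+1-j'$ | $1$ | $\frac q{j+1}$ | $\frac{q^2}{j(2j+1)}$ |

If $s=+$, then $\lambda<\mu<1$, so $q>0$. In both cases $\theta_s\ge c/(k+1)^2$, since $j\le k/2$. ∎

**Lemma 9** (comparison for local sums). *Let $W$ be a unitary on the inputs and on ancillas in $|0\rangle$, and let $\vec O=W^\dagger\vec JW-g\vec S$. Then*

$$\overline{\operatorname{Var}O_{-s}}\le\Gamma\;\overline{\operatorname{Var}O_s}.$$

*Here $\Gamma=O(K^2)$ if $W$ is a tensor product of factors with at most $K$ inputs each, and $\Gamma=O(2^{5d})$ if $W$ has depth $d$.*

*Proof.* In the first case, variances add over the factors. On two copies of one factor, $2\operatorname{Var}X=\|X\otimes\mathbb I-\mathbb I\otimes X\|^2$. Apply Lemma 8 with at most $2K$ inputs.

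In the second case, we use the Efron–Stein decomposition [15]. For each wire $i$, set $E_iX=\operatorname{Tr}_i[\omega_iX]\otimes\mathbb I_i$. These maps are commuting projections, self-adjoint for the form $\operatorname{Tr}[\omega X^\dagger Y]$. So $X$ splits into orthogonal components

$$X^B=\prod_{i\in B}(1-E_i)\prod_{i\notin B}E_i\,X,$$

with $\operatorname{Var}X=\sum_{B\neq\emptyset}\|X^B\|^2$. Let $X^{(i)}$ be $X$ with wire $i$ replaced by a fresh copy in the same state. Then

$$\tfrac12\sum_i\|X-X^{(i)}\|^2=\sum_i\|(1-E_i)X\|^2=\sum_B|B|\,\|X^B\|^2.$$

Each term of $O_t$ acts on at most $2^d$ wires. For $X=O_t$, the displayed quantity therefore lies between $\operatorname{Var}O_t$ and $2^d\operatorname{Var}O_t$.

Wire $i$ influences at most $2^d$ outputs. Hence $\vec O-\vec O^{(i)}$, which does not depend on the frame, acts on at most $4^d+1$ wires. Apply Lemma 8 to it and sum over $i$. ∎

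### 2. From Trace Distance to Moments

Fix $K$ or $d$, and take protocols achieving a rate $R>0$. A *branch* is one member of the mixture or, for a SWAP protocol, one record of coins and outcomes. Branch probabilities do not depend on $\hat n$.

In each branch, any component of $\vec J$ is a sum of $M$ bounded variables whose dependency graph has bounded degree. Its fourth central moment is therefore $O(N^2)$.

**Lemma 10** (moments of the branches). *Let $\vec f(\hat n)$ be the mean of $\vec J$ in a branch. Averaging over branches, uniformly in the frame,*

$$\mathbb E\big|\vec f(\hat n)-\mu M\hat n/2\big|=o(N),\qquad\mathbb E[\operatorname{Var}J_x+\operatorname{Var}J_y]\le M/2+o(N).$$

*Proof.* Each component of $(\vec J-\mu M\hat n/2)/N$ is bounded. It vanishes in probability in the target state, and hence in the output. Jensen's inequality gives the first claim.

For the second, let $Y=J_x/\sqrt N$ have mean $y$ in some branch. We claim that, for large $L$,

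$$\operatorname{Var}Y\le\langle\min\{Y^2,L\}\rangle+O(1/L).$$

If $|y|\le\sqrt L/2$, then $Y^2\le16(Y-y)^4/L$ whenever $Y^2>L$, which proves the claim. Otherwise, Chebyshev's inequality gives $\langle\min\{Y^2,L\}\rangle\ge L/32\ge\operatorname{Var}Y$.

The branch average of $\langle\min\{Y^2,L\}\rangle$ is within $o(1)$ of its value in the target, which is at most $M/(4N)$. Let $N\to\infty$ and then $L\to\infty$. The same argument applies to $J_y$. ∎

### 3. Proof of the Converse Bounds in Theorems 1 and 2

Set $g=\mu R/\lambda$.

**Block and depth protocols.** By Markov's inequality, the branches with $\overline{|\vec f-\mu M\hat n/2|}=o(N)$ have probability $1-o(1)$. Since variances are nonnegative, one of them also satisfies

$$\overline{\operatorname{Var}J_x+\operatorname{Var}J_y}\le M/2+o(N).$$

Dilate this branch to a unitary $W$ as in Lemma 9, and set $\vec A=W^\dagger\vec JW$. The function $\vec f$ is a polynomial on the sphere of degree at most $K$ or $2^d$. All norms on this finite-dimensional space are equivalent. So $\vec f-\mu M\hat n/2$ and its tangential derivatives are $o(N)$ uniformly.

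Let $\partial_x,\partial_y$ move $\hat n$ along the transverse axes of the frame. On one qubit,

$$\rho_\lambda(\sigma_x-it\sigma_y)=\tfrac{1-t\lambda}2(\sigma_x-it\sigma_y),\qquad(\partial_x-it\partial_y)\rho_\lambda=\tfrac\lambda2(\sigma_x-it\sigma_y).$$

Summing over the inputs gives $\omega S_t^\dagger=\frac{1-t\lambda}{2\lambda}(\partial_x-it\partial_y)\omega$. Therefore

$$\operatorname{Tr}[\omega S_t^\dagger A_t]=\frac{1-t\lambda}{2\lambda}(\partial_x-it\partial_y)(f_x+itf_y)=gN\,\frac{1-t\lambda}2+o(N).\tag{5}$$

Define $w_t=\overline{\operatorname{Var}(A_t-gS_t)}/N$. By Eqs. (2) and (5),

$$w_t=\frac{\overline{\operatorname{Var}J_x+\operatorname{Var}J_y}}N-\frac{t\mu R}2-g^2\,\frac{1-t\lambda}2+o(1).\tag{6}$$

Lemma 9 gives $w_{-s}\le\Gamma w_s$.

**SWAP protocols.** Branch $b$ applies an $\mathrm{SU}(2)$-invariant Kraus operator $V_b$, with $\sum_bV_b^\dagger V_b=\mathbb I$. Let $\vec J^{\,b}$ be the spin of the qubits that it selects. Define

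$$\vec A=\sum_bV_b^\dagger\vec J^{\,b}V_b,\qquad\vec T^{\,b}=\vec J^{\,b}V_b-gV_b\vec S,\qquad w_t=\frac1N\sum_b\overline{\|T_t^b\|^2}.$$

By covariance, the transverse means vanish in every branch. The overall mean is $\hat n$ times a constant, which equals $\mu M/2+o(N)$. So Eq. (5) holds. Expanding $\|T_t^b\|^2$ then gives Eq. (6), with the variances averaged over branches.

The operator $V_b$ is a tensor product over the components of the test graph. Thus $\vec T^{\,b}$ is a sum of terms, each of which is the analogous operator for one component tensored with the Kraus operators of the others. In $\|T_t^b\|^2$, the cross terms vanish by symmetry about $\hat n$. The norms of the Kraus factors do not depend on $\hat n$. Applying Lemma 8 to each component gives $w_{-s}\le\Gamma w_s$ with $\Gamma=O(K^2)$.

**Combining the bounds.** In all three cases, Eqs. (1) and (6) and the variance bound yield

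$$w_s\le\frac{R(1-s\mu)}2\Big(1-\frac R{R^{\rm opt}}\Big)+o(1),\qquad w_{-s}-w_s=s\mu R(1-g)+o(1).$$

Since $w_s\ge0$ and $w_{-s}\le\Gamma w_s$, we get $R\le R^{\rm opt}$ and

$$1-\frac R{R^{\rm opt}}\ge\frac{2\mu\,s(1-g)}{(1-s\mu)\,\Gamma}.$$

By Eq. (1), $s(1-g_*)>0$. If $|g-g_*|\le|1-g_*|/2$, the right side is $\Omega(1/\Gamma)$. Otherwise, $R^{\rm opt}-R$ is already bounded below by a positive constant. ∎

## Appendix E: Dilution Without the Shuffle

### 1. Proof of Theorem 3(a)

Tile the lattice by cubes of side $b=\lceil Cd\rceil$, where $d\ge1$ is the depth. Call an output *interior* if all sites within distance $d$ of it lie in its cube. Under a random shift of the tiling, an output fails to be interior with probability at most $2Dd/b$. For large $C$, some shift therefore has at least $(1+R)N/2$ interior outputs.

Let cube $Q$ contain $N_Q$ inputs and $M_Q$ interior outputs. Since $M_Q\le b^D$, the number $L$ of cubes with $M_Q>N_Q$ is at least $(R-1)N/(2b^D)$. In each of them, measure the product of $\sigma_z$ over the interior outputs, along a fixed laboratory axis. These $L$ signs are independent, both in the output and in the target.

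Take $\hat n=(\sin\vartheta,0,\cos\vartheta)$. The actual mean of the sign in $Q$ is a trigonometric polynomial of degree at most $N_Q$. Its target mean is $(\mu\cos\vartheta)^{M_Q}$, whose Fourier coefficient at frequency $M_Q$ is $(\mu/2)^{M_Q}$. On average over $\vartheta$, the two means thus differ in absolute value by at least $\eta=(\mu/2)^{b^D}$.

For some $\vartheta$, these differences sum to at least $\eta L$. Hoeffding's inequality, applied to a suitably signed sum of the outcomes, shows that the trace distance is at least $1-2e^{-\eta^2L/8}$. Vanishing error forces $\eta^2L=O(1)$, and hence $b^D=\Omega(\log N)$. ∎

### 2. Proof of Theorem 3(b)

**A block with an adjustable error.** We may assume $R>1$. Choose $R<R_1<R_2<g_*$. For a large integer $m$, set $n=\lceil m/R_1\rceil$ and $n_0=\lceil m/R_2\rceil$.

Let $\tau_k$ be the permutation average of $\rho_\lambda^{\otimes k}\otimes(\mathbb I/2)^{\otimes(m-k)}$. Let $\pi$ be the binomial law with parameters $m$ and $\mu/\lambda$. Then $\tau:=\rho_\mu^{\otimes m}=\sum_k\pi_k\tau_k$. Define

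$$\Delta=\sum_{k>n}\pi_k(\tau_k-\tau_{n_0}).$$

The state $\tau-\Delta$ is a mixture of the $\tau_k$ with $k\le n$, so it can be prepared from $n$ inputs.

Since $g_*-1=\frac{\lambda-\mu}{\mu(1+\lambda)}$, there is a $\lambda'>\lambda$ with

$$\theta:=(R_2-1)\,\frac{\mu(1+\lambda')}{\lambda-\mu}<1.$$

For $k\ge n_0$, we have $(1+\lambda')\pi_{k+1}\le\theta\pi_k$. Therefore

$$\sum_{k>n}\pi_k(1+\lambda')^{k-n_0}\le\varepsilon_m\pi_{n_0},\qquad\varepsilon_m:=\frac{\theta^{n-n_0}}{1-\theta}\to0.\tag{7}$$

In particular, $\|\Delta\|_1\le2\varepsilon_m$.

Tomography in a random frame on $L$ inputs gives a unit vector $\hat u$ with $\mathbb E\hat u=c_L\hat n$, where $c_L\to1$. Fix $L$ with $0<\lambda/c_L\le\lambda'$. Then $\hat\rho=(\mathbb I+\lambda\hat u\cdot\vec\sigma/c_L)/2$ has unit trace, mean $\rho_\lambda$, and operator norm at most $(1+\lambda')/2$.

We claim that $\tau-\chi\Delta$ can be prepared from $n+Lm$ inputs, for every real $\chi$ with $(1+2|\chi|)\varepsilon_m\le1$. Use $Lm$ inputs to obtain independent estimates $\hat\rho_1,\dots,\hat\rho_m$, and form

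$$Y=\Big(\pi_{n_0}+\chi\sum_{k>n}\pi_k\Big)\Big(\frac{\mathbb I}2\Big)^{\otimes(m-n_0)}+(1-\chi)\sum_{k>n}\pi_k\,\hat\rho_1\otimes\cdots\otimes\hat\rho_{k-n_0}\otimes\Big(\frac{\mathbb I}2\Big)^{\otimes(m-k)}.$$

This operator is known from the measurement outcomes. It is positive semidefinite by Eq. (7), and its trace is the constant $\pi_{n_0}+\sum_{k>n}\pi_k$.

With probability $\operatorname{Tr}Y$, prepare the permutation average of $\rho_\lambda^{\otimes n_0}\otimes Y/\operatorname{Tr}Y$. For each $k\le n$ other than $n_0$, prepare $\tau_k$ with probability $\pi_k$. The average output is $\tau-\chi\Delta$, as claimed.

**Cancelling the errors on a graph.** For each $r\ge3$ and all large even $P$, there is an $r$-regular graph on $P$ vertices with girth $\ell\ge c_r\log P$, where $c_r>0$ [16]. Give each edge $n$ inputs and $m$ outputs. Give each vertex a reserve of $Lm$ inputs. Fix $r$ with $1/R_1+2L/r<1/R$. For large $m$, the ratio of outputs to inputs then exceeds $R$. We use the largest $P$ that fits and discard surplus outputs.

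Each vertex $v$ independently picks a uniformly random incident edge and sends its reserve there. For an edge $e=\{u,v\}$, define

$$x_{v,e}=1-r\cdot\mathbf 1[v\text{ picks }e],\qquad\chi_e=x_{u,e}\,x_{v,e}.$$

Then $\mathbb Ex_{v,e}=0$ and $|\chi_e|\le r^2$. An edge that receives no reserve has $\chi_e=1$. So for large $m$, every edge can prepare $\tau-\chi_e\Delta$ from the inputs it holds.

This protocol consists of one layer of vertex operations and one layer of edge operations. Each operation acts on a bounded number of qubits, so the protocol is a fixed circuit of constant depth. Its output is

$$\mathbb E\bigotimes_e(\tau-\chi_e\Delta)=\sum_F(-1)^{|F|}\,\mathbb E\Big[\prod_{e\in F}\chi_e\Big]\,\Delta^{\otimes F}\otimes\tau^{\otimes F^c},$$

where $F$ ranges over sets of edges. The term $F=\emptyset$ is the target.

If some vertex meets exactly one edge of $F$, the expectation vanishes. In every remaining term, each component of $F$ contains a cycle and so has at least $\ell$ edges. A connected set of $j$ edges is traced by a walk of length $2j$, so there are at most $Pr^{2j}$ such sets. The error in trace norm is therefore at most

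$$\exp\Big(P\sum_{j\ge\ell}(2r^4\varepsilon_m)^j\Big)-1.$$

Since $\ell\ge c_r\log P$, a sufficiently large constant $m$ makes this vanish as $P\to\infty$, uniformly in $\hat n$. ∎
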